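# Convergence rates from noncausal Zames–Falb multipliers: A proof by slowly opening the loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the theorem of Michalowsky, Scherer and Ebenbauer that certifies the convergence rate of a gradient-based algorithm by a linear matrix inequality with a noncausal Zames–Falb multiplier. We give a short, self-contained proof in the time domain. The nonlinearity is switched off slowly after an arbitrarily late time, which makes all signals summable at an arbitrarily small cost in the integral quadratic constraint. The proof covers the full multiplier class, puts no sign condition on the storage matrix, and gives an explicit constant.

## 1 Introduction

A first order method with constant parameters is a linear system in feedback with a gradient. Its convergence rate can therefore be bounded with integral quadratic constraints (IQCs). This was done with causal Zames–Falb multipliers in [1, 6] and with noncausal ones in [3, 17]. Michalowsky, Scherer and Ebenbauer [9] found a larger noncausal class. Their main result, on which their design procedures rest, has two parts: these multipliers are valid for the exponentially weighted gradient [9, Theorem 4], and the associated linear matrix inequality (LMI) certifies the rate [9, Theorem 5].

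The main obstacle to a direct proof is summability. The LMI and the IQC immediately bound every weighted trajectory that is square summable, but square summability is what has to be shown. One known remedy is to factorize the multiplier [13, 14, 16]. Another, used in [9, 17], is the IQC theorem of Megretski and Rantzer [8], which raises the loop gain through a sequence of small-gain steps. In their recent analysis of Nesterov's method, Pokutta and Stellato [11] also establish summability first, by a finite induction.

The present paper removes this step. We multiply the nonlinearity by a gain that equals one up to time $N$ and falls linearly to zero at time $2N$. The modified trajectory is summable by construction, and it agrees with the true one up to time $N$.

Our contributions are the following. We show that a slowly varying gain violates the IQC only in proportion to its slope (Lemma 1). Slope zero gives the first part of the result of [9] (Theorem 1), and slope $1/N$ gives the second (Theorem 2). The complete proof consists of Section 2.2 and Appendices A.1.1 and A.1.2. The same device also yields the results of [9] on general multipliers and on structured objective functions (Section 6).

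Several ingredients are known. Bounding shifted products by values of a potential goes back to Zames and Falb [16]. The potential used here is that of Lessard, Recht and Packard [6], and related convexity proofs of IQCs appear in [4, 12, 15]. That multiplier criteria tolerate slowly varying gains is classical [2, 5], and our gains are those of the homotopy in [8]. What is new, to our knowledge, is to run through these gains along a single trajectory in order to prove the time-invariant criterion itself.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell_2$-norm of a sequence or the spectral norm of a matrix. Signals are indexed by $k\ge0$ and extended by zero to $k<0$. Given $\rho\in(0,1]$, a tilde denotes exponential weighting: $\tilde y_k=\rho^{-k}y_k$. Results of [9] are numbered as in the arXiv version.

### 2.2 The class of objective functions

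For $L\ge m>0$, let $\mathcal S_{m,L}$ be the set of $m$-strongly convex $\mathcal C^2$ functions $H:\mathbb R^p\to\mathbb R$ with $L$-Lipschitz gradient. Second derivatives will not be used. For such an $H$ with minimizer $z^\star$, put

$$\lambda=L-m,\qquad f(y)=H(z^\star+y)-H(z^\star)-\tfrac m2|y|^2,$$

and let $R_y(v)=f(v)-f(y)-\nabla f(y)^\top(v-y)$. We need only the standard inequality [10, Theorem 2.1.5]

$$\tfrac12|\nabla f(v)-\nabla f(y)|^2\le\lambda R_y(v)\le\tfrac12\lambda^2|v-y|^2. \tag{1}$$

We recall its proof. Integration along a segment gives $0\le R_y(v)\le\frac\lambda2|v-y|^2$. If $\lambda=0$, then $f=0$. Otherwise, with $g=\nabla f(v)-\nabla f(y)$, we have $0\le R_y(v-g/\lambda)\le R_y(v)-|g|^2/(2\lambda)$.

Since $f(0)=0$ and $\nabla f(0)=0$, a special case of (1) is

$$\tfrac12|\nabla f(v)|^2\le\lambda f(v)\le\tfrac12\lambda^2|v|^2. \tag{2}$$

## 3 Problem formulation

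As in [9], consider an algorithm

$$x_{k+1}=Ax_k+B\nabla H(Cx_k),\qquad z_k=Dx_k,$$

for which some matrix $D^\dagger$ satisfies $AD^\dagger=D^\dagger$ and $CD^\dagger=DD^\dagger=I$. With $A_0=A+mBC$, the error $\xi_k=x_k-D^\dagger z^\star$ obeys the linear system

$$\xi_{k+1}=A_0\xi_k+Bw_k,\qquad y_k=C\xi_k, \tag{3}$$

under the feedback

$$w_k=\nabla f(y_k). \tag{4}$$

The loop is *robustly exponentially stable with rate $\rho$* if there is an $\eta$ such that $|\xi_k|^2\le\eta\rho^{2k}|\xi_0|^2$ for all $k$, all $\xi_0$ and all $H\in\mathcal S_{m,L}$. The output error $z_k-z^\star=D\xi_k$ then decays at the same rate. Our goal is to deduce this property from the LMI of [9].

## 4 IQCs for the class $\mathcal S_{m,L}$

The multipliers of [9] are given by real numbers $m_j$, $-\ell_-\le j\le\ell_+$, such that

$$m_j\le0\ \text{ for } j\ne0,\qquad \sum_jm_j\rho^{-j}\ge0,\qquad\sum_jm_j\rho^{j}\ge0. \tag{5}$$

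For any signals $y,w$ we write $u=\lambda y-w$. If $\tilde y,\tilde w\in\ell_2$, we define

$$Q(\tilde y,\tilde w)=2\sum_jm_j\sum_k\tilde w_k^\top\tilde u_{k+j}. \tag{6}$$

Up to the factor $2\pi$ in Parseval's identity, this is the quadratic form of the multiplier written in [9] as

$$\Pi=W^\top\begin{bmatrix}0&E^*\\E&0\end{bmatrix}W,\qquad W=\begin{bmatrix}\lambda I&-I\\0&I\end{bmatrix},\qquad E(z)=\sum_jm_jz^jI .$$

We bound $Q$ from below when the gradient is multiplied by a varying gain. A proof is given in Appendix A.1.1.

**Lemma 1.** Let $\rho\in(0,1]$ and $H\in\mathcal S_{m,L}$, and assume (5). Let $\tau_k\in[0,1]$ satisfy $|\tau_{k+1}-\tau_k|\le\delta$ for all $k$. If $\tilde y\in\ell_2$ and $w_k=\tau_k\nabla f(y_k)$, then $\tilde w\in\ell_2$ and

$$Q(\tilde y,\tilde w)\ge-c\,\delta\,\|\tilde y\|^2,\qquad\text{where } c=2\lambda^2\sum_j|jm_j|(1+\rho^j).\qquad\bullet$$

The case $\tau_k=1$, $\delta=0$ is the first part of the main result.

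**Theorem 1** ([9, Theorem 4])**.** Let $\rho\in(0,1]$ and $H\in\mathcal S_{m,L}$, and assume (5). Then $Q(\tilde y,\tilde w)\ge0$ whenever $\tilde y\in\ell_2$ and $\tilde w_k=\rho^{-k}\nabla f(\rho^k\tilde y_k)$. $\bullet$

## 5 Convergence rate analysis

To state the LMI, drive (3) by an arbitrary input $w$ and append the memory of the multiplier to the state:

$$\chi_k=(\tilde u_{k-\ell_-},\dots,\tilde u_{k-1},\ \tilde w_{k-\ell_+},\dots,\tilde w_{k-1},\ \rho\tilde\xi_k).$$

The factor $\rho$ in the last block matches the realization in [9]. Then $\chi_{k+1}=A_c\chi_k+B_c\tilde w_k$ with constant matrices $A_c,B_c$. The expression

$$\sigma_k=2\sum_{j=0}^{\ell_-}m_{-j}\tilde w_k^\top\tilde u_{k-j}+2\sum_{j=1}^{\ell_+}m_j\tilde w_{k-j}^\top\tilde u_k \tag{7}$$

is a quadratic form in $(\chi_k,\tilde w_k)$. Let $S$ be its symmetric matrix, which is $[C_c\ D_c]^\top M_\Delta[C_c\ D_c]$ in the notation of [9]. For square summable signals, a shift of indices gives $\sum_k\sigma_k=Q(\tilde y,\tilde w)$.

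The second part of the main result is proved in Appendix A.1.2.

**Theorem 2** ([9, Theorem 5], with an explicit constant)**.** Let $\rho\in(0,1)$, assume (5), and let all eigenvalues of $A_0$ have modulus less than $\rho$. Suppose that a symmetric matrix $P$ satisfies

$$\begin{bmatrix}A_c&B_c\end{bmatrix}^\top P\begin{bmatrix}A_c&B_c\end{bmatrix}-\begin{bmatrix}P&0\\0&0\end{bmatrix}+S\prec0. \tag{8}$$

Choose $\varepsilon>0$ such that the left-hand side is $\preceq-\varepsilon I$, and let $P_{22}$ be the diagonal block of $P$ belonging to $\rho\tilde\xi_k$. Then, for every $H\in\mathcal S_{m,L}$, every solution of (3), (4) satisfies

$$\sum_{k=0}^\infty\rho^{-2k}|\xi_k|^2\le\frac1\varepsilon\,\xi_0^\top P_{22}\,\xi_0. \tag{9}$$

In particular, the loop is robustly exponentially stable with rate $\rho$ and $\eta=\|P_{22}\|/\varepsilon$. $\bullet$

**Remark 1.** For a causal multiplier ($\ell_+=0$), the form $\sigma_k$ vanishes when $w_k=0$. Then (8) forces $P\succ0$, and one can sum over a finite horizon and discard the terminal term. For a two-sided multiplier this reasoning fails. Cutting $w$ off abruptly at time $N$ would dispose of the terminal term, but would leave uncontrolled products $\tilde w_k^\top\tilde u_{k+j}$ with $k\le N<k+j$. This is why we reduce the gain slowly. $\bullet$

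## 6 General multipliers and structured objective functions

This section is not needed for Theorems 1 and 2. It shows that the same argument gives their companions in [9].

### 6.1 General multipliers

Let $\Pi$ be any real rational multiplier that is Hermitian and has no poles on the unit circle. Its Fourier coefficients $\Pi_j$ decay geometrically and define a bounded form $Q_\Pi(\zeta)=\sum_{k,l}\zeta_k^\top\Pi_{l-k}\zeta_l$ on $\ell_2$. We call $\Pi$ *valid for $\rho$* if the conclusion of Theorem 1 holds with $Q_\Pi$ in place of $Q$ for all $H\in\mathcal S_{m,L}$. Let $G(z)=C(zI-A_0)^{-1}B$. The following result is proved in Appendix A.1.3.

**Theorem 3.** Let $\Pi$ be valid for $\rho\in(0,1]$, let all eigenvalues of $A_0$ have modulus less than $\rho$, and suppose that

$$\begin{bmatrix}G(\rho z)\\I\end{bmatrix}^*\Pi(z)\begin{bmatrix}G(\rho z)\\I\end{bmatrix}\prec0\qquad\text{for }|z|=1. \tag{10}$$

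Replace the output in (3) by $y_k=C\xi_k+e_k$, where $\tilde e\in\ell_2$. Then, under the feedback (4),

$$\|\tilde\xi\|+\|\tilde w\|\le\gamma\,(|\xi_0|+\|\tilde e\|),$$

with $\gamma$ independent of $H$, $\xi_0$ and $e$. $\bullet$

For $e=0$ this gives the stability assertion of [9, Theorem 3]. The performance assertion of that theorem concerns stable channels $y=Gw+G_{12}w_{\rm p}$ and $y_{\rm p}=G_{21}w+G_{22}w_{\rm p}$. It involves a multiplier $\Pi$ valid for $\rho=1$ and a multiplier $\Pi_{\rm p}$ whose $y_{\rm p}$-block is positive semidefinite. Its hypothesis is that

$$Q_\Pi(y,w)+Q_{\Pi_{\rm p}}(w_{\rm p},y_{\rm p}),$$

as a form in $(w,w_{\rm p})$, has a negative definite symbol on the unit circle. The $w$-block of this condition implies (10) with $\rho=1$. For $\xi_0=0$ and $w_{\rm p}\in\ell_2$, Theorem 3 with $e=G_{12}w_{\rm p}$ gives $w\in\ell_2$. Hence $Q_{\Pi_{\rm p}}(w_{\rm p},y_{\rm p})\le-Q_\Pi(y,w)\le0$, as asserted there.

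### 6.2 Structured objective functions

Suppose that $f(y)=\sum_{r=1}^pf_r(y^{(r)})$ is separable, with $f_r(0)=0$. In (6) and (7), replace each product $m_j\tilde w^\top\tilde u$ by $\tilde w^\top M_j\tilde u$ with $M_j\in\mathbb R^{p\times p}$. Let $\mathbf 1$ be the vector of ones. The next statement is proved in Appendix A.1.4.

**Lemma 2.** Assume that $(M_j)_{rs}=0$ unless $f_r=f_s$, that all entries of the $M_j$ other than the diagonal entries of $M_0$ are nonpositive, and that

$$\Big(\sum_j\rho^{-j}M_j\Big)\mathbf 1\ge0,\qquad\mathbf 1^\top\Big(\sum_j\rho^jM_j\Big)\ge0 .$$

With these conditions in place of (5), Lemma 1 (with another constant $c$) and Theorems 1 and 2 hold for all such $f$. $\bullet$

Diagonal $M_j$ give the non-repeated case of [9, Theorem 9], and $f_1=\dots=f_p$ gives the repeated case. The sign condition on the off-diagonal entries of $M_0$ is part of the hyperdominance required in [9, Lemma 5].

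## 7 Conclusions and Outlook

The rate certificate of [9] follows from one convexity inequality and one telescoping sum, once the loop is opened slowly. We used that the nonlinearity is memoryless and that the loop has no direct feedthrough, so we have not reproved the IQC theorem for arbitrary dynamic uncertainties. It would be interesting to know whether the argument extends to uncertainties with fading memory.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Lemma 1

By (2), $|w_k|\le\lambda|y_k|$, so $\tilde w\in\ell_2$. Put $\tau_k=\tau_0$ for $k<0$, and define

$$\beta_k=\lambda\tau_kf(y_k)-\tfrac12|w_k|^2,\qquad\alpha_k=w_k^\top u_k-\beta_k,$$

$$d_k(t,v)=\lambda\big(tf(v)-\tau_kf(y_k)-w_k^\top(v-y_k)\big)-\tfrac12|t\nabla f(v)-w_k|^2 .$$

Since $\tau_k^2\le\tau_k$, inequality (1) gives $d_k(\tau_k,v)\ge0$ for all $v$, and (2) gives $\beta_k\ge0$. Expanding the square shows that

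$$\alpha_k=d_k(\tau_k,0)\ge0,\qquad \alpha_k+\beta_l-w_k^\top u_l=d_k(\tau_l,y_l).$$

For $t\in[0,1]$, (2) also gives

$$|\partial_td_k(t,v)|=\big|\lambda f(v)-t|\nabla f(v)|^2+w_k^\top\nabla f(v)\big|\le\lambda^2\big(|v|^2+|y_k||v|\big).$$

Take $v=y_{k+j}$ and move $t$ from $\tau_k$ to $\tau_{k+j}$, a distance of at most $\delta|j|$. For all integers $k,j$ we obtain

$$w_k^\top u_{k+j}\le\alpha_k+\beta_{k+j}+\delta|j|\lambda^2\big(|y_{k+j}|^2+|y_k||y_{k+j}|\big), \tag{11}$$

with equality for $j=0$.

The sums $a=\sum_k\rho^{-2k}\alpha_k$ and $b=\sum_k\rho^{-2k}\beta_k$ are nonnegative. They are finite because $a+b=\sum_k\tilde w_k^\top\tilde u_k$. Multiplying (11) by $\rho^{-2k-j}$, summing over $k\in\mathbb Z$ and using the Cauchy–Schwarz inequality yields

$$\sum_k\tilde w_k^\top\tilde u_{k+j}\le\rho^{-j}a+\rho^jb+\delta|j|\lambda^2(1+\rho^j)\|\tilde y\|^2, \tag{12}$$

again with equality for $j=0$. As $m_j\le0$ for $j\neq0$, it follows that

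$$Q(\tilde y,\tilde w)\ge2a\sum_jm_j\rho^{-j}+2b\sum_jm_j\rho^j-c\,\delta\|\tilde y\|^2 .$$

The first two terms are nonnegative by (5). $\square$

#### A.1.2 Proof of Theorem 2

For any input $w$ of (3), the LMI (8) evaluated at $(\chi_k,\tilde w_k)$ gives

$$\chi_{k+1}^\top P\chi_{k+1}-\chi_k^\top P\chi_k+\sigma_k\le-\varepsilon\rho^2|\tilde\xi_k|^2 .$$

If $w$ has finite support, then $\tilde\xi_k$ and $\chi_k$ decay geometrically, because $\rho^{-1}A_0$ has spectral radius less than one. Since $\chi_0=(0,\rho\xi_0)$, summing over $k\ge0$ then gives

$$\varepsilon\|\tilde\xi\|^2+\rho^{-2}Q(\tilde y,\tilde w)\le\xi_0^\top P_{22}\xi_0. \tag{13}$$

Now let $\xi$ solve (3), (4). For an integer $N\ge1$, let $\xi^N$ be the solution of (3) with the same initial state and the feedback

$$w_k=\tau_k\nabla f(y_k),\qquad\tau_k=\min\{1,\max\{0,\,2-k/N\}\}. \tag{14}$$

This input vanishes for $k\ge2N$, so both (13) and Lemma 1, with $\delta=1/N$, apply. Together they give

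$$\Big(\varepsilon-\frac{c\|C\|^2}{\rho^2N}\Big)\|\tilde\xi^N\|^2\le\xi_0^\top P_{22}\xi_0 .$$

For large $N$ the bracket is positive. Moreover, $\xi^N_k=\xi_k$ for $k\le N$, so we may replace $\|\tilde\xi^N\|^2$ by $\sum_{k=0}^N\rho^{-2k}|\xi_k|^2$. Letting $N\to\infty$ proves (9). $\square$

#### A.1.3 Proof of Theorem 3

The constants $c_1,c_2,\dots$ below depend only on $\Pi$, $\lambda$, $\rho$ and the matrices in (3).

**A substitute for Lemma 1.** Let $\tau,y,w$ be as in that lemma, with $\tau_k=\tau_0$ for $k<0$. Put $\zeta=(\tilde y,\tilde w)$ and fix an integer $K\ge1$. For $i\in\mathbb Z$, let $\zeta^i$ equal $\zeta$ on the window $\{i,\dots,i+K-1\}$ and vanish elsewhere. Two indices $k,l$ lie in $\max\{0,K-|k-l|\}$ common windows, as in Fejér summation. Therefore

$$\sum_i\|\zeta^i\|^2=K\|\zeta\|^2,\qquad\Big|KQ_\Pi(\zeta)-\sum_iQ_\Pi(\zeta^i)\Big|\le\sum_j|j|\,\|\Pi_j\|\,\|\zeta\|^2 .$$

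Replacing every $\tau_k$ in $\zeta^i$ by $\tau_i$ changes $\zeta^i$ by at most $K\delta\lambda\|\zeta^i\|$ in norm. Since $\nabla f(0)=0$, the result is a weighted input-output pair of $\nabla(\tau_if)$. The function $\tau_if$ arises from $\tau_iH+(1-\tau_i)\frac m2|\cdot-z^\star|^2\in\mathcal S_{m,L}$, so $Q_\Pi$ is nonnegative on this pair. The pair has norm at most $(1+\lambda)\|\zeta^i\|$, so boundedness of $Q_\Pi$ gives $Q_\Pi(\zeta^i)\ge-c_1K\delta\|\zeta^i\|^2$. Summing over $i$, we find

$$Q_\Pi(\zeta)\ge-c_2\,(K^{-1}+K\delta)\|\zeta\|^2. \tag{15}$$

**Opening the loop.** For any input with $\tilde w\in\ell_2$ we have $\tilde y=G_\rho\tilde w+q$. Here $G_\rho$ is the bounded operator with transfer matrix $G(\rho z)$, and $q_k=\rho^{-k}(CA_0^k\xi_0+e_k)$ satisfies $\|q\|\le c_3(|\xi_0|+\|\tilde e\|)$.

By (10), compactness of the circle and Parseval's identity, $Q_\Pi(G_\rho\tilde w,\tilde w)\le-2\varepsilon\|\tilde w\|^2$ for some $\varepsilon>0$. Estimating the cross term by Young's inequality gives

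$$Q_\Pi(\tilde y,\tilde w)\le-\varepsilon\|\tilde w\|^2+c_4\|q\|^2 .$$

Apply this and (15) to the input $w^N$ generated by (14) with $N=K^2$. The result is

$$(\varepsilon-c_5/K)\|\tilde w^N\|^2\le(c_4+c_5/K)\|q\|^2 .$$

The input $w^N$ agrees with the true closed-loop input $w$ up to time $N$. Letting $K\to\infty$ thus gives $\varepsilon\|\tilde w\|^2\le c_4\|q\|^2$. The bound on $\tilde\xi$ follows from (3) and the stability of $\rho^{-1}A_0$. $\square$

#### A.1.4 Proof of Lemma 2

Each $f_r$ satisfies (1) and (2). Define $a_r,b_r\ge0$ coordinatewise as in Appendix A.1.1, and collect them in vectors $a,b$. If $f_r=f_s$, the derivation of (11) applies to coordinate $r$ at time $k$ and coordinate $s$ at time $k+j$. So $\sum_k\tilde w_k^{(r)}\tilde u_{k+j}^{(s)}$ is at most $\rho^{-j}a_r+\rho^jb_s$ plus the error term in (12), with equality if $j=0$ and $r=s$. Multiplying by $(M_j)_{rs}$ and summing gives

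$$Q(\tilde y,\tilde w)\ge2a^\top\Big(\sum_j\rho^{-j}M_j\Big)\mathbf 1+2\,\mathbf 1^\top\Big(\sum_j\rho^jM_j\Big)b-c\,\delta\|\tilde y\|^2\ge-c\,\delta\|\tilde y\|^2,$$

where $|m_j|$ in the definition of $c$ is replaced by $\sum_{r,s}|(M_j)_{rs}|$. Theorems 1 and 2 follow as before. $\square$

### A.2 Comparison to earlier proofs

In [9], Theorem 1 is derived from a positivity result for doubly hyperdominant matrices [7]. A regularized Legendre transform adapts that result to slope-restricted maps, and a transfer lemma for possibly unbounded operators introduces the weights. Here the two sums in (5) appear directly as the coefficients of two nonnegative numbers. For $\delta=0$ this is the classical potential argument with weights inserted.

The main saving is in Theorem 2. Even when Theorem 1 is granted, the earlier routes require the following further work.

- **Homotopy [8, 9, 17].** The LMI is converted to a frequency domain inequality, and the initial state to an external input. One then proves a gain bound uniform in the homotopy parameter, applies a small-gain argument to truncated signals, and iterates.
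- **Factorization [13, 14, 16].** One shows that the multiplier has a factorization with stable and stably invertible factors. In [13, 14] this uses an indefinite Riccati equation. Further arguments then give a finite-horizon IQC and positivity of a corrected storage matrix.

In the present proof, this work is replaced by the bound on $\partial_td_k$ and the choice (14).
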